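\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}

\title{Prior Weight and Sample Size: A Short Proof of the\\ Sharp Detection Threshold in Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian selector finds a relevant variable slowly when the structures that describe its effect have a small prior weight $\omega$. For nonparametric Gaussian regression, \citet{luo2026} proved that the information required is asymptotic to $(2/\lambda_j)\log(1/\omega)$, where $\lambda_j$ measures how well those structures fit the truth. We give a short, self-contained proof of both halves of this theorem. The argument follows a single Bayes factor, which does not involve $\omega$, along one infinite sample. Fatou's lemma bounds an integrated likelihood from below, one fractional moment bounds it from above, and the two halves of the theorem differ in which bound is applied to the numerator. Variance estimates, equations for the threshold and the separate treatment of small samples all disappear. The proof also shows that the fourth-moment assumptions of the original theorem are unnecessary and that the exponent in its sieve condition can be halved.
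\end{abstract}

\section{Introduction}\label{sec:intro}

Anyone who designs a prior for variable selection has to divide its mass among many kinds of effects. The choice is especially visible in prior-data fitted networks for selection \citep{luo2026,melikechi2026}, where one prior is fixed before training and then serves every data set. It is therefore useful to know how many observations are needed to make up for a small weight on the right kind of effect.

The sharp detection threshold of \citet[Theorem~2]{luo2026} answers this question for the exact posterior. Let $\kappa_j^2$ be the squared error incurred by ignoring the variable $x_j$, let $\psi^2<\kappa_j^2$ be the squared error of the best fit among the structures designated as informative for $x_j$, and let $\sigma^2$ be the noise variance. If these structures have weight $\omega\to0$, detection takes
\[
n\sim\frac{2\sigma^2}{\kappa_j^2-\psi^2}\,\log\frac1\omega
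\]
observations. This law is the central prediction of that paper's theory, and it guides the design of the SelectPFN prior. (The other theorem there, on knockoffs, is a brief and unrelated reduction to known results.)

The existing proof works at one sample size at a time. It bounds the variance of a log likelihood ratio, which requires fourth moments, keeps track of several failure probabilities, and solves equations containing terms of order $\sqrt n$. The lower half needs one argument for $\psi=0$, another for $\psi>0$, and a further one for small $n$. We show that none of this is needed once the limit in $n$ is taken almost surely, before $\omega$ enters.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A simpler proof.} Two almost sure limits for integrated likelihoods (Lemmas~\ref{lem:growth} and~\ref{lem:decay}) and a triangle inequality (Lemma~\ref{lem:gap}) give the whole theorem. Beyond basic integration theory, only the strong law of large numbers is used.
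\item \emph{Weaker hypotheses.} Theorem~\ref{thm:main} has all the conclusions of the original, with second moments in place of fourth moments and with more prior mass allowed outside the sieve.
\end{enumerate}

Section~\ref{sec:related} credits the ideas we use. Section~\ref{sec:method} sets up the problem, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{app:proofs} contains the complete argument.

\section{Related work}\label{sec:related}

\subsection{Detection thresholds}
The closest work is \citet{luo2026}, which contains the only earlier proof of the theorem that we know. The formulation, the gap and sieve conditions, and the idea of clipping both the response and the regression function before covering are taken from that paper. None of its lemmas is assumed here. Turning a strong law for a log likelihood ratio into first-order asymptotics for a sample size is a standard step in sequential analysis \citep{lai1981,tartakovsky2015}. Our last two steps adapt it to the median detection threshold.

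\subsection{Exponential rates of integrated likelihoods}
Lower bounds by Fatou's lemma belong to the classical theory of posterior consistency \citep{schwartz1965,barron1999}. In particular, Lemma~\ref{lem:growth} is a case of \citet[Lemma~3]{shalizi2009}, and we repeat its short proof. For upper bounds, \citet{walker2004} sums square roots of integrated likelihoods over a cover, \citet{kleijn2006} use general powers under misspecification, and \citet{ramamoorthi2015} use such powers to avoid constructing tests. Lemma~\ref{lem:decay} applies this device to Luo's clipped loss, with a power small enough to retain the sharp exponent.

Almost sure rates for Bayes factors were obtained by \citet{walkerdamienlenk2004} and \citet{chatterjee2020}. The latter result assumes uniform convergence of the log likelihood on a sieve. That is not among the hypotheses of the threshold theorem, so we prove the required rates directly.

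\section{Method}\label{sec:method}

\subsection{Problem setup}
Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and let $D_n$ consist of the first $n$. The symbols $\Prob$ and $\E$ refer to the true law of this sequence. Norms $\|\cdot\|$ and supports of priors are taken in $L_2(P_X)$.

\begin{assumption}[Regression model]\label{ass:model}
$Y=f_0(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. The prior is on the regression function $f$ alone, with $\sigma$ and $P_X$ held at their true values. Both $f_0$ and the prior draws belong to $L_2(P_X)$.
\end{assumption}
As usual, $(f,x)\mapsto f(x)$ is taken to be jointly measurable, so that the posterior is defined. Fix a coordinate $j$. Let $N_j$ be the class of functions that agree $P_X$-almost surely with a function of $x_{-j}$. Its closest element to $f_0$ is $h_j^*=\E[f_0(X)\mid X_{-j}]$. We consider a relevant variable, so that $\kappa_j=\|f_0-h_j^*\|>0$.

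\paragraph{Prior.} The prior is a mixture of structures. A structure either omits $x_j$ and is carried by $N_j$, or uses $x_j$ and gives $N_j$ no mass. Those that use $x_j$ are divided into an \emph{informative} and a \emph{spurious} group. Starting from a reference prior with informative weight $\omega_0\in(0,1)$, we change that weight to $\omega$ and rescale the remainder:
\[
\Pi_\omega=\omega\,\Pi^I+(1-\omega)(\nu^S+\nu^0),\qquad 0<\omega\le\omega_0 .
\]
Here $\Pi^I$ is the normalized informative part, $\nu^S$ is the spurious part, and $\nu^0=\Pi_{\omega_0}|_{N_j}/(1-\omega_0)$. None of the three depends on $\omega$. Put
\[
\psi=\inf\{\|f-f_0\|:f\in\supp\Pi^I\},\qquad \lambda_j=1-\psi^2/\kappa_j^2 .
\]

\paragraph{Threshold.} With $\pi_j(D_n)=\Pi_\omega(f\notin N_j\mid D_n)$ the inclusion probability and $\inf\varnothing=\infty$, define
\[
n_{50}(\omega)=\inf\big\{n:\Prob\big(\pi_j(D_n)>\tfrac12\big)\ge\tfrac12\big\},\qquad
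t_{50}(\omega)=n_{50}(\omega)\,\kappa_j^2/\sigma^2 .
\]

\subsection{Reduction to one Bayes factor}
For a function $f$ and a finite measure $\mu$ on functions, write
\[
\ell_f(x,y)=\frac{(y-f_0(x))^2-(y-f(x))^2}{2\sigma^2},\qquad
\Lambda_{f,n}=\prod_{i=1}^ne^{\ell_f(X_i,Y_i)},\qquad
M_n(\mu)=\int\Lambda_{f,n}\,d\mu(f).
\]
Then $\E\ell_f=-\|f-f_0\|^2/(2\sigma^2)$ and $\E\Lambda_{f,n}=1$. For given data, $\Lambda_{f,n}$ is positive and bounded in $f$, so $0<M_n(\mu)<\infty$ when $\mu\ne0$. We may suppose $\nu^0\neq0$: otherwise $\pi_j\equiv1$, the upper bound below is trivial, and the hypotheses of the lower bound fail. Bayes' rule gives
\begin{equation}\label{eq:odds}
\pi_j(D_n)>\tfrac12\iff \frac{\omega}{1-\omega}\,B_n+S_n>1,\qquad
B_n=\frac{M_n(\Pi^I)}{M_n(\nu^0)},\quad S_n=\frac{M_n(\nu^S)}{M_n(\nu^0)} .
\end{equation}
The random sequences $B_n$ and $S_n$ are free of $\omega$. It therefore suffices to find the growth rate of $B_n$ once.

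\section{Theory}\label{sec:theory}

The results come in two stages.
\begin{itemize}
\item Section~\ref{sec:evidence}: an integrated likelihood obeys exponential bounds along almost every sample.
\item Section~\ref{sec:threshold}: these bounds, applied to $B_n$, locate the threshold.
\end{itemize}

\subsection{Integrated likelihoods obey almost sure exponential bounds}\label{sec:evidence}

The bound from below asks only for some prior mass near the truth.

\begin{lemma}[Growth]\label{lem:growth}
If $\mu\{f:\|f-f_0\|^2<a\}>0$, then $e^{an/(2\sigma^2)}M_n(\mu)\to\infty$ almost surely.
\end{lemma}

The bound from above must also exclude overfitting. For $c,R>0$, let $\clip_c$ be the projection of $\mathbb R$ onto $[-c,c]$, let $\mathcal X_R=[-R,R]^p$, and define the clipped loss
\[
L_f(x,y)=\ind\{x\in\mathcal X_R\}\,\big(\clip_cy-\clip_cf(x)\big)^2 .
\]
For a finite measure $\mu$ carried by a measurable set $A$, and a radius $r\ge0$, consider two conditions.
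\begin{enumerate}
\item[(G)] \emph{Gap.} For each $\delta>0$, some choice of $c,R$ gives $\E L_f\ge\sigma^2+r^2-\delta$ for all $f\in A$.
\item[(S)] \emph{Sieve.} For each $\eta,c,R>0$, there are measurable $G_n\subseteq A$ with $\mu(A\setminus G_n)=O(e^{-nr^2/(2\sigma^2)})$ such that $\{\clip_cf:f\in G_n\}$ contains an $\eta$-net of itself, in the supremum norm on $\mathcal X_R$, with at most $e^{o(n)}$ elements.
\end{enumerate}

\begin{lemma}[Decay]\label{lem:decay}
Suppose that $r=0$, or that (G) and (S) hold. Then $e^{an/(2\sigma^2)}M_n(\mu)\to0$ almost surely for every real $a<r^2$.
\end{lemma}

For the functions that omit $x_j$, only the sieve has to be assumed, because clipping does not lead out of $N_j$.

\begin{lemma}[Gap of the null class]\label{lem:gap}
Condition (G) holds for $A=N_j$ and $r=\kappa_j$.
\end{lemma}

\subsection{The growth of the Bayes factor determines the threshold}\label{sec:threshold}

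By \eqref{eq:odds}, the spurious structures could include $x_j$ however small $\omega$ is. The lower half of the theorem assumes that they usually do not.

\begin{assumption}[Spurious structures]\label{ass:spurious}
There are $\tau<1$ and $\delta_{\rm sp}<\frac12$ with $\Prob(S_n>\tau)\le\delta_{\rm sp}$ for every $n$.
\end{assumption}

\begin{theorem}[Sharp detection threshold]\label{thm:main}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[(i)] If $\psi<\kappa_j$ and $\nu^0$ satisfies (S) with $A=N_j$ and $r=\kappa_j$, then
\[
\limsup_{\omega\to0}\frac{t_{50}(\omega)}{\log(1/\omega)}\le\frac2{\lambda_j}.
\]
\item[(ii)] Let Assumption~\ref{ass:spurious} hold and let $h_j^*\in\supp\nu^0$. Suppose either that $\psi=0$, or that $\Pi^I$ is carried by a set on which (G) and (S) hold with $r=\psi$. Then
\[
\liminf_{\omega\to0}\frac{t_{50}(\omega)}{\log(1/\omega)}\ge\frac2{\lambda_j},
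\]
where the right side stands for $\infty$ when $\psi\ge\kappa_j$.
\end{enumerate}
When both parts apply, $t_{50}(\omega)/\log(1/\omega)\to2\kappa_j^2/(\kappa_j^2-\psi^2)$.
\end{theorem}

Part (i) uses growth for the numerator of $B_n$ and decay for its denominator. Part (ii) exchanges the two.

\paragraph{Status of the assumptions.} Theorem~\ref{thm:main} contains Theorem~2 of \citet{luo2026}. The hypotheses correspond as follows.
\begin{itemize}
\item Assumption~\ref{ass:spurious} is the spurious-inclusion control used there, with $\tau=\sup_n\tau_n$ and $\delta_{\rm sp}=\sup_n\delta_n$. The support condition is unchanged, and (G) is condition (U$^\sharp$1).
\item Condition (U$^\sharp$2) implies (S). It requires the same nets, and mass at most $e^{-\beta n}$ outside the sieve for some $\beta>r^2/\sigma^2$. The constant factor between $\nu^0$ and $\Pi_{\omega_0}|_{N_j}$ does not affect (S).
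\item The original theorem also requires finite fourth moments of $f_0$ and of the prior draws. We do not.
\end{itemize}

\section{Discussion}\label{sec:discussion}

\paragraph{What has become simpler.} Table~\ref{tab:compare} matches the parts of the two proofs. Most of the saving has one source: an almost surely convergent sequence is almost surely bounded. A single random constant then controls $B_n$ at all sample sizes, small ones included, and any positive power of $\omega$ eventually overcomes it. The size of the fluctuations never has to be estimated, which is why second moments suffice.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to \citet{luo2026}.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\linewidth}>{\raggedright\arraybackslash}p{0.49\linewidth}>{\raggedright\arraybackslash}p{0.25\linewidth}@{}}
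\toprule
Task & Original proof & This proof\\
\midrule
Evidence from below & Fourth-moment truncation, variance formula, Jensen and Chebyshev (Lemmas 3 and 6) & Strong law and Fatou\\[3pt]
Evidence from above & Clipping and a net; empirical seminorms; three exceptional events, handled by Hoeffding, the law of large numbers and Markov (Lemma 8) & Clipping and a net; one moment bound\\[3pt]
Gap of $N_j$ & Regular conditional laws, minimization of a conditional quadratic, dominated convergence twice (Lemma 9) & Triangle inequality\\[3pt]
Threshold & Finite-sample odds bound (Proposition 3(b)); three root equations; separate arguments for $\psi=0$ (Corollary 1(i)), $\psi>0$ and small $n$ & One inequality for each half\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What has to remain.} The covering step is the only part of the proof that limits the complexity of the prior. Some such step is unavoidable: Remark~\ref{rem:sieve} shows that part (i) is false if (S) is deleted.

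\paragraph{Limitations.}
\begin{itemize}
\item \emph{Finite samples.} Like the original theorem, ours gives the leading term only. We do not recover the non-asymptotic inequalities that \citet{luo2026} proves separately.
\item \emph{Scope.} The result concerns the exact posterior rather than a trained network, and Assumption~\ref{ass:spurious} remains a hypothesis of the lower half.
\end{itemize}

\section*{AI Use Statement}
An AI system developed the argument and wrote this paper. The proofs have not been checked by a proof assistant.

\appendix
\section{Proofs}\label{app:proofs}

Dividing $Y$, all regression functions and $r$ by $\sqrt2\,\sigma$ preserves the likelihood ratios, $t_{50}$, $\lambda_j$ and every hypothesis. We therefore take $2\sigma^2=1$ throughout. Then $\E\ell_f=-\|f-f_0\|^2$, and $\varepsilon$ has density proportional to $e^{-\varepsilon^2}$.

\subsection{Proofs for Section~\ref{sec:evidence}}

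\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For each $f$ with $\|f-f_0\|^2<a$, the strong law gives $n^{-1}\log\Lambda_{f,n}\to\E\ell_f>-a$, so $e^{an}\Lambda_{f,n}\to\infty$ almost surely. By Fubini's theorem, for almost every sample this divergence holds on a set of $f$ of positive $\mu$-measure. Fatou's lemma gives $\int e^{an}\Lambda_{f,n}\,d\mu\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
It is enough to find $\theta>0$ with
\begin{equation}\label{eq:sum}
\sum_n\E\big[(e^{an}M_n(\mu))^\theta\big]<\infty ,
\end{equation}
since the random series then converges almost surely and its terms tend to zero. If $r=0$, take $\theta=1$, because $a<0$ and $\E M_n(\mu)=\mu(A)$. Otherwise fix $\delta>0$ with $a+3\delta<r^2$, and take $c,R$ from (G).

\emph{Step 1 (one function).} For $f\in A$, put $u_f(x,y)=(y-f_0(x))^2-L_f(x,y)$. Clipping is a contraction, so $\ell_f\le u_f$. Also $\E u_f\le\delta-r^2$ by (G), and $|u_f(X,Y)|\le H:=\varepsilon^2+4c^2$. Since $\E[H^2e^{H/2}]<\infty$, we can fix $\theta\in(0,\frac12]$ with $\theta\,\E[H^2e^{H/2}]\le\delta$. The inequality $e^v\le1+v+v^2e^{|v|}$ now gives, for all $f\in A$,
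\begin{equation}\label{eq:mgf}
\E e^{\theta u_f}\le1+\theta(\delta-r^2)+\theta\delta\le e^{\theta(2\delta-r^2)} .
\end{equation}

\emph{Step 2 (sum over the net).} Apply (S) with $\eta=\delta/(4c)$, and let $F_n\subseteq G_n$ be a set of at most $e^{o(n)}$ functions whose clipped versions form the net. The square is $4c$-Lipschitz on $[-2c,2c]$. Hence each $f\in G_n$ has a $g\in F_n$ with $\ell_f\le u_f\le u_g+\delta$ everywhere, and
\[
M_n(\mu)\le\int_{A\setminus G_n}\Lambda_{f,n}\,d\mu+\mu(A)\sum_{g\in F_n}\prod_{i=1}^ne^{u_g(X_i,Y_i)+\delta}.
\]
Raise this to the power $\theta$, use $(x+y)^\theta\le x^\theta+y^\theta$, and take expectations. The integral has mean $\mu(A\setminus G_n)$, so Jensen's inequality and \eqref{eq:mgf} yield
\[
\E\big[M_n(\mu)^\theta\big]\le\mu(A\setminus G_n)^\theta+\mu(A)^\theta\,|F_n|\,e^{\theta n(3\delta-r^2)}
\le e^{\theta n(3\delta-r^2)+o(n)} .
\]
As $a+3\delta<r^2$, this proves \eqref{eq:sum}.
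\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
If $f\in N_j$, then $\clip_cf\in N_j$, so $\E(Y-\clip_cf(X))^2\ge\sigma^2+\kappa_j^2$. Replace $Y$ by $\clip_cY$ and then discard the event $X\notin\mathcal X_R$. The triangle inequality in $L_2(\Prob)$ gives
\[
\sqrt{\E L_f}\ \ge\ \sqrt{\sigma^2+\kappa_j^2}-\sqrt{\E(Y-\clip_cY)^2}-2c\sqrt{\Prob(X\notin\mathcal X_R)} .
\]
The last two terms do not involve $f$. Since $\E Y^2<\infty$, they can be made arbitrarily small by choosing first $c$ and then $R$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\kappa_j^2-\psi^2$. Since $t_{50}=2\kappa_j^2n_{50}$ and $\lambda_j=\Delta/\kappa_j^2$, we must compare $n_{50}(\omega)/\log(1/\omega)$ with $1/\Delta$, read as $\infty$ if $\Delta\le0$.

\emph{Step 1 (the Bayes factor).} For real $s$, put $a=\psi^2+(\Delta-s)/2$ and $b=\kappa_j^2-(\Delta-s)/2$. Then $b-a=s$, so
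\[
e^{-sn}B_n=\frac{e^{an}M_n(\Pi^I)}{e^{bn}M_n(\nu^0)} .
\]
In part (i), let $s<\Delta$, so that $a>\psi^2$ and $b<\kappa_j^2$. The open ball $\{\|f-f_0\|^2<a\}$ meets $\supp\Pi^I$, so the numerator tends to $\infty$ by Lemma~\ref{lem:growth}. The denominator tends to $0$ by Lemmas~\ref{lem:decay} and~\ref{lem:gap}. Thus $e^{-sn}B_n\to\infty$ almost surely.

In part (ii), let $s>\Delta$, so that $a<\psi^2$ and $b>\kappa_j^2$. The numerator tends to $0$ by Lemma~\ref{lem:decay}. The open ball $\{\|f-f_0\|^2<b\}$ contains $h_j^*\in\supp\nu^0$, so the denominator tends to $\infty$ by Lemma~\ref{lem:growth}. Thus $e^{-sn}B_n\to0$ almost surely.

\emph{Step 2 (upper half).} Fix $0<s<\Delta$ and take $n=\lceil s^{-1}\log(1/\omega)\rceil$. Then $\omega\ge e^{-sn}$, and \eqref{eq:odds} and Step~1 give
\[
\Prob\big(\pi_j(D_n)>\tfrac12\big)\ge\Prob\big(e^{-sn}B_n>1\big)\to1\qquad(\omega\to0).
\]
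Hence $\limsup n_{50}(\omega)/\log(1/\omega)\le1/s$. Letting $s\uparrow\Delta$ proves (i).

\emph{Step 3 (lower half).} Fix $s'>s>\max(\Delta,0)$. By Step~1, $C=\sup_ne^{-sn}B_n$ is almost surely finite. For every $n\le\log(1/\omega)/s'$ we have $\omega B_n\le C\omega^{1-s/s'}$, so \eqref{eq:odds} and Assumption~\ref{ass:spurious} give
\[
\Prob\big(\pi_j(D_n)>\tfrac12\big)\le\delta_{\rm sp}+\Prob\big(C\omega^{1-s/s'}>(1-\omega_0)(1-\tau)\big).
\]
The right side does not depend on $n$ and tends to $\delta_{\rm sp}<\frac12$ as $\omega\to0$. Hence $n_{50}(\omega)>\log(1/\omega)/s'$ for all small $\omega$. Letting $s'\downarrow\max(\Delta,0)$ proves (ii).
\end{proof}

\begin{remark}[The sieve cannot be deleted; not part of the proof]\label{rem:sieve}
We use a mixture of step functions, a type of prior studied by \citet{diaconis1998} and \citet{coram2006}. Let the covariates $x_1\sim N(0,1)$ and $x_2\sim U[0,1)$ be independent, and take $j=1$, $f_0=\sigma x_1$, $\Pi^I$ the point mass at $f_0$, and $\nu^S=0$. Then $\kappa_1=\sigma$, $\psi=0$ and $t_{50}=n_{50}$. Let $\nu^0=\sum_{m\ge2}\nu_m/(m(m-1))$, where $\nu_m$ is the law of a step function of $x_2$ with $m$ equal cells and independent $N(0,\sigma^2)$ heights.

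Take $m=n^4$. Two of the first $n$ observations share a cell with probability at most $n^{-2}$. By the Borel--Cantelli lemma, almost surely they occupy distinct cells for all large $n$. Integrating out the heights and using the strong law then gives, in the units $2\sigma^2=1$,
\[
M_n(\nu^0)\ge n^{-8}\prod_{i=1}^n2^{-1/2}e^{\varepsilon_i^2-Y_i^2/2}=2^{-n/2}e^{o(n)} .
\]
As $M_n(\Pi^I)=1$, we have $e^{-sn}B_n\to0$ almost surely for every $s>\frac12\log2$. The argument of Step~3 gives $\liminf t_{50}(\omega)/\log(1/\omega)\ge2/\log2>2$, although every hypothesis of part (i) other than (S) holds with $\lambda_1=1$.
\end{remark}

\end{document}
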